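# On the Cost of Communication Delay in Dynamic Average Consensus: Sharp Bounds Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a fixed, common communication delay $\tau$ can degrade dynamic average consensus over strongly connected and weight-balanced (SCWB) digraphs. Performance is measured by the tracking gain, the worst-case ultimate error per unit rate of the reference signals. We show that each agent's gain is nondecreasing on the whole admissible delay range. Let $\theta=2\beta d\tau$, where $\beta$ is the feedback gain and $d$ the maximum degree. For $\theta<1$ and rates bounded in the Euclidean norm, each agent's gain is at most $\tau$ plus $1/(1-\theta)$ times its delay-free value, and this factor is optimal. For $\theta<1$ and rates bounded agent by agent, the largest gain grows by a factor of at most $C/(1-\theta)$ with an absolute constant $C$, and this order is optimal. The threshold $\theta=1$ is exact: for each $\theta\in(1,\pi)$ there are stable networks of $N$ agents on which the delay raises the gain from $O(\log N)$ to a power of $N$. For normal Laplacians, a size-independent Euclidean comparison holds on the entire admissible range. Under the corresponding degree condition, we also obtain a closed-form bound for the discrete-time algorithm.

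## I. Introduction

Dynamic average consensus asks a group of agents, each measuring its own time-varying signal, to follow the average of all the signals using local communication. It is a building block of distributed estimation, resource allocation and robot coordination [2]. With delayed messages, a designer needs to know both whether the algorithm remains stable and how much accuracy it loses.

Delay margins of the Laplacian algorithm over undirected graphs were found in [3], [4]. Moradian and Kia [1] treated the dynamic algorithm over SCWB digraphs. They identified the admissible range $[0,\bar\tau)$, showed that $\bar\tau\ge 1/(2\beta d)$, and bounded the ultimate error by $\gamma\kappa_\tau/\rho_\tau$. Here $\gamma$ bounds the rate of the references, and $\kappa_\tau e^{-\rho_\tau t}$ is an envelope of the zero-input response. The constant $\kappa_\tau$ has to be computed for each network and delay, and its dependence on the network size is left open.

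The same authors later showed that delay can increase the convergence rate [5], [6]. The claim in [6, Theorem IV.1] that the delay-free error bound survives all admissible delays on undirected graphs is discussed in Section IV. For white-noise inputs, Ghaedsharaf et al. [7] computed the $\mathcal H_2$ norm of undirected delayed networks and proved that it increases with the delay; see [8] for directed topologies.

In this paper, we compare the exact worst-case error of the delayed network with that of the same network without delay. Our main result, Theorem III.1, has four parts.

1. The error is nondecreasing on $[0,\bar\tau)$ for every agent of every SCWB digraph. The simulations in [1] display this trend.
2. For $\theta=2\beta d\tau<1$, the quantity $\kappa_\tau/\rho_\tau$ can be replaced by $\tau+1/((1-\theta)\beta\hat\lambda_2)$, and by a finer bound for each agent. The only spectral quantity involved is the connectivity $\hat\lambda_2$ defined below.
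3. For $\theta<1$ and individually bounded rates, the worst agent's error is within a factor $C/(1-\theta)$ of its delay-free value, with no dependence on $N$.
4. For normal Laplacians, the Euclidean gain grows by a factor of at most $C/(1-\tau/\bar\tau)$ on all of $[0,\bar\tau)$. For other Laplacians, a similar bound holds with a condition number.

Section IV shows that these factors have the right order and that the restriction $\theta<1$ is necessary for general digraphs.

Several ingredients come from elsewhere. The condition $\theta<1$ is the string stability condition of the car-following model in [9]. The monotonicity proof uses subordination, as in [10], and extends the fact that the Lambert $W$ function is a Bernstein function [11]. The Euclidean bounds combine a Lyapunov–Krasovskii functional of standard form [12] with the inequalities of von Neumann [13] and Crouzeix–Palencia [14]. The third part adapts the splitting technique for Markov chains [15] and uses a Fourier estimate for convolution powers of the kind found in [16].

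*Notations:* The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm of a row or column vector, and the induced norm of a square matrix. We write $t_+=\max\{t,0\}$, $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$, and $v_i$ is the $i$th row of $\Pi$. The columns of $R\in\mathbb R^{N\times(N-1)}$ form an orthonormal basis of $\mathbf 1^\perp$. The letter $C$ denotes an absolute constant that may change from line to line.

For a square matrix $X$, let $\mathcal W(X)=\{y^*Xy:\|y\|_2=1\}$. For every entire function $f$, the results of [13] and [14] state, respectively, that
$$\|f(X)\|_2\le\max_{|z|\le1}|f(z)|\quad\text{if }\|X\|_2\le 1,\qquad \|f(X)\|_2\le(1+\sqrt2)\max_{\mathcal W(X)}|f|. \tag{1}$$

Throughout, $\mathcal G$ is a SCWB digraph with $N\ge2$ nodes, Laplacian $L$ and maximum weighted degree $d$. Thus $L\mathbf 1=0$ and $\mathbf 1^\top L=0$. The nonzero eigenvalues of $L$ are $\lambda_2,\dots,\lambda_N$, and $\hat\lambda_2$ is the smallest nonzero eigenvalue of $(L+L^\top)/2$. The matrix $P=I-L/d$ is doubly stochastic, so $\|P\|_2\le1$.

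## II. Problem statement

Agent $i$ has a locally absolutely continuous reference $r^i$ on $[0,\infty)$. With $A=\beta L$ and $\beta>0$, the algorithm studied in [1] is
$$x=z+r,\qquad \dot z(t)=-Ax(t-\tau),\qquad \mathbf 1^\top z(0)=0,\qquad x(t)=0\ \text{ for }t<0. \tag{2}$$
Since $\mathbf 1^\top z\equiv0$, the tracking error $\mathbf e=x-Jr$ equals $\Pi x$. Hence
$$\mathbf e(t)=\Phi_\tau(t)\mathbf e(0)+\int_0^t\Phi_\tau(t-s)\Pi\dot r(s)\,ds, \tag{3}$$
where $\dot\Phi_\tau(t)=-A\Phi_\tau(t-\tau)$, $\Phi_\tau(0)=I$, and $\Phi_\tau(t)=0$ for $t<0$.

Let $\phi_\lambda(t)$ be the same fundamental solution with a scalar $\lambda\in\mathbb C$ in place of $A$. By the method of steps, $\phi_\lambda(t)$ is entire in $\lambda$, and its value at $A$ is $\Phi_\tau(t)$.

We measure the references by
$$\gamma_p=\operatorname*{ess\,sup}_{t\ge0}\ \min_{c\in\mathbb R}\|\dot r(t)-c\mathbf 1\|_p,\qquad p\in\{2,\infty\}.$$
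The quantity $\gamma_2$ is the $\gamma$ of [1]. The quantity $\gamma_\infty$ is at most any common bound on the individual rates $|\dot r^i|$, whereas $\gamma_2$ can be $\sqrt N$ times larger.

**Theorem II.1** (Tracking bound of [1, Lemma III.1 and Theorem III.1]). *The zero-input error dynamics is exponentially stable if and only if*
$$\tau<\bar\tau:=\min_{2\le j\le N}\frac{\pi/2-|\arg\lambda_j|}{\beta|\lambda_j|}. \tag{4}$$
*In that case $\|\Phi_\tau(t)\Pi\|_2\le\kappa_\tau e^{-\rho_\tau t}$ for some $\kappa_\tau,\rho_\tau>0$, and $\limsup_{t\to\infty}|\mathbf e^i(t)|\le\gamma_2\kappa_\tau/\rho_\tau$.*

For $\tau<\bar\tau$, the *tracking gain* $G_p^i(\tau)$ is the smallest constant such that
$$\limsup_{t\to\infty}|\mathbf e^i(t)|\le G^i_p(\tau)\,\gamma_p$$
for all references with $\gamma_p<\infty$. We put $G_p=\max_iG_p^i$. Our objective is to compare these gains with their values at $\tau=0$.

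Rescaling time leaves $\theta=2\beta d\tau$ unchanged and multiplies all gains by the same factor. We say that time is *normalized* when $\beta d=1$. Then $A=I-P$ and $\theta=2\tau$.

## III. Tracking analysis under a constant communication delay

### A. Continuous-time case

We begin with the classical impulse-response formula for a peak-to-peak gain [17], adapted to ultimate errors.

**Lemma III.1** (Exact tracking gains). *For $\tau<\bar\tau$,*
$$G_2^i(\tau)=\int_0^\infty\|v_i\Phi_\tau(t)\|_2\,dt,\qquad G_\infty^i(\tau)=\int_0^\infty\|v_i\Phi_\tau(t)\|_1\,dt. \tag{5}$$

*Proof.* The row $h(t)=v_i\Phi_\tau(t)$ decays exponentially and satisfies $h(t)\mathbf 1=0$. The upper bounds therefore follow from (3) and Hölder's inequality.

Let $p'$ be the conjugate exponent of $p$. Choose a measurable $w$ with $\|w(t)\|_p\le1$ and $h(t)w(t)=\|h(t)\|_{p'}$. Set $\dot r(s)=w(n^2-s)$ on $((n-1)^2,n^2]$ for $n\ge1$. Then $\gamma_p\le1$, and (3) gives $\mathbf e^i(n^2)\to\int_0^\infty\|h\|_{p'}$. ∎

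Next, we show that the response with a smaller delay is an average of the response with a larger one.

**Lemma III.2** (Reducing the delay is a random time change). *Let $0\le\sigma<\tau$. There are probability measures $\nu_t$ on $[0,\infty)$, independent of $A$, such that $\int_0^\infty\nu_t\,dt$ is Lebesgue measure and*
$$\Phi_\sigma(t)=\int\Phi_\tau(u)\,\nu_t(du)\quad\text{for almost every }t\ge0. \tag{6}$$

*Proof.* For $s>0$, let $\psi(s)\in(0,s)$ solve $\psi e^{\tau\psi}=se^{\sigma s}$, and put
$$\chi=\log(s/\psi)=\tau\psi-\sigma s>0.$$
Both functions are smooth and tend to $0$ as $s\downarrow0$. Differentiating $\chi=s(\tau e^{-\chi}-\sigma)$ gives
$$\chi'=\frac{\tau e^{-\chi}-\sigma}{1+\tau\psi},\qquad \psi'=\frac{\chi'+\sigma}{\tau}, \tag{7}$$
where $\tau e^{-\chi}-\sigma=\chi/s>0$.

Let $\mathcal M_n$ be the class of smooth $f$ on $(0,\infty)$ with $(-1)^kf^{(k)}\ge0$ for $0\le k\le n$. It is closed under products. By Faà di Bruno's formula, if $f>0$ and $f'\in\mathcal M_n$, then $e^{-f}$ and $1/(1+f)$ belong to $\mathcal M_{n+1}$.

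We have $\chi'\in\mathcal M_0$. If $\chi'\in\mathcal M_n$, then $\psi'\in\mathcal M_n$. The positive functions $\tau e^{-\chi}-\sigma$ and $1/(1+\tau\psi)$ then lie in $\mathcal M_{n+1}$, and by (7) so does $\chi'$. Thus $\chi'$ and $\psi'$ are completely monotone.

For each $u\ge0$, it follows that $e^{-\chi-u\psi}=(\psi/s)e^{-u\psi}$ is completely monotone, with limit $1$ at $0$. By Bernstein's theorem, it is the Laplace transform of a probability measure $m_u$ on $[0,\infty)$, which depends weakly continuously on $u$.

The $u$-marginal of $m_u(dt)\,du$ is Lebesgue measure. Its $t$-marginal has Laplace transform $\int_0^\infty(\psi/s)e^{-u\psi}du=1/s$, so it is also Lebesgue measure. We can therefore disintegrate $m_u(dt)\,du=\nu_t(du)\,dt$.

Finally, $\|\Phi_\tau(u)\|_2\le e^{\|A\|_2u}$ and $\psi(s)\to\infty$ as $s\to\infty$. For large $s$, Fubini's theorem shows that the right side of (6) has Laplace transform
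$$\frac\psi s\,(\psi I+e^{-\tau\psi}A)^{-1}=(sI+e^{-\sigma s}A)^{-1}.$$
This is the transform of $\Phi_\sigma$. ∎

In the other direction, the delayed network is dominated by the delay-free network running at speed $1-\theta$.

**Lemma III.3** (Domination by the delay-free response). *If $\theta<1$, then for every row vector $w$ and every $t\ge0$,*
$$\|w\Phi_\tau(t)\|_2\le\|w\,e^{-(1-\theta)(t-\tau)_+A}\|_2. \tag{8}$$

*Proof.* Normalize time and put $\epsilon=1-2\tau$. The cases $\tau=0$ and $t\le\tau$ are immediate. For $\tau>0$, we claim that
$$|\phi_\lambda(t)|\le e^{-\epsilon(t-\tau)\operatorname{Re}\lambda}\qquad(t\ge\tau,\ |1-\lambda|\le1). \tag{9}$$
Given (9), the function $f(\lambda)=e^{\epsilon(t-\tau)\lambda}\phi_\lambda(t)$ satisfies $\|f(I-P)\|_2\le1$ by (1). Since $\Phi_\tau(t)=e^{-\epsilon(t-\tau)A}f(A)$, this gives (8).

By the maximum principle for $f$, it suffices to prove (9) when $|1-\lambda|=1$ and $\lambda\neq0$. Then $|\lambda|^2=2\mu$, where $\mu=\operatorname{Re}\lambda\in(0,2]$. Write $\phi=\phi_\lambda$. For $t>\tau$, define
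$$a=\phi(t-\tau),\qquad y(u)=\dot\phi(t-\tau+u)-\dot\phi(t),\qquad D=\int_0^\tau|y(u)|^2du,$$
$$V(t)=|\phi(t)|^2+\int_0^\tau u\,|\dot\phi(t-\tau+u)|^2du.$$
Using $\dot\phi(t)=-\lambda a$ and $\phi(t)=a+\int_{t-\tau}^t\dot\phi$, we obtain almost everywhere
$$\dot V=-2\mu|a|^2+2\tau|\dot\phi(t)|^2-D=-2\mu\epsilon|a|^2-D. \tag{10}$$

We now compare $V$ with $|a|^2$. Expanding $V=|(1-\lambda\tau)a+\int y|^2+\int u|y-\lambda a|^2$, with $b=2-3\tau$, gives
$$V-|a|^2=-\mu\tau b|a|^2+2\operatorname{Re}\int_0^\tau\overline{(1-\lambda(\tau+u))a}\;y\,du+\Big|\int_0^\tau y\,du\Big|^2+\int_0^\tau u|y|^2du.$$
Since $\int_0^\tau(\frac85\tau-u)^{-1}du=\log\frac83<1$, the Cauchy–Schwarz inequality bounds the sum of the last two terms by $\frac85\tau D$. The cross term is at most $2|a|\sqrt{\Gamma D}$, where
$$\Gamma=\int_0^\tau|1-\lambda(\tau+u)|^2du=\tau\Big(1-3\mu\tau+\frac{14}3\mu\tau^2\Big).$$
Maximizing over $|a|$ yields
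$$V-|a|^2\le\Big(\frac{\Gamma}{\mu\tau b}+\frac85\tau\Big)D=\frac{1+\mu\tau(\frac15-\frac{2\tau}{15})}{\mu b}\,D\le\frac{1+2\tau/5}{\mu b}\,D.$$
Moreover, $2\epsilon(1+2\tau/5)\le2-4\tau+4\tau/5\le b$. Hence $2\mu\epsilon(V-|a|^2)\le D$, and (10) gives $\dot V\le-2\mu\epsilon V$. Since $V(\tau)=1$, the claim (9) follows. ∎

Passing from (8) to the $\ell_1$ norm by norm equivalence would lose a factor $\sqrt N$. To avoid this loss, we split the random walk generated by $-A$ into a part dominated by the uniform distribution and a small remainder. We apply (8) to the first part and restart the second.

**Lemma III.4** (Comparison for individually bounded rates). *If $\theta<1$, then $G_\infty(\tau)\le C\,G_\infty(0)/(1-\theta)$.*

*Proof.* Normalize time, and put $\epsilon=1-2\tau$, $Y=\Phi_\tau\Pi$ and $\phi=\phi_1$.

*Step 1: a mixing time.* The function $\|v_ie^{-tA}\|_1$ is nonincreasing, and it is at least $e^{-2t}\|v_i\|_1\ge e^{-2t}$. By (5), $G_\infty(0)\ge\frac12$ and $\|e^{-tA}-J\|_\infty\le G_\infty(0)/t$. Let $T=\lceil8G_\infty(0)\rceil$ and $M=e^{-TA}$. Then
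$$4\le T\le10\,G_\infty(0),\qquad\|M-J\|_\infty\le\tfrac18,\qquad\|M-J\|_2\le\tfrac12. \tag{11}$$
The last inequality uses $\|X\|_2^2\le\|X\|_1\|X\|_\infty$ and $\|M-J\|_1\le2$. It suffices to prove $G_\infty(\tau)\le CT/\epsilon$.

*Step 2: weighted estimates.* Let $\alpha=\epsilon/(4T)$. For a scalar- or row-valued function $F$, put
$$|F|_\alpha^2=\int_0^\infty e^{2\alpha t}\|F(t)\|_2^2\,dt.$$
For a matrix-valued function, let $|F|_\alpha$ be the maximum over its rows.

Given a real row $w$, set $y(u)=w\Pi e^{-uA}$. By (11), $\|y(u)\|_2\le2^{-l}\|w\|_2$ for integers $l\ge0$ and $u\ge lT$. Also, $\|yP\|_2\le\|y\|_2$ implies $\|yA\|_2^2\le-\frac{d}{du}\|y\|_2^2$. Therefore
$$\int_{lT}^{(l+1)T}\|y\|_2^2\,du\le T4^{-l}\|w\|_2^2,\qquad\int_{lT}^{(l+1)T}\|yA\|_2^2\,du\le4^{-l}\|w\|_2^2.$$
Apply (8) to $w\Pi$ and $wA$, and substitute $u=\epsilon(t-\tau)$. On the $l$th interval, the weight $e^{2\alpha t}$ is at most $Ce^{l/2}$. Summing over $l$ gives the first two of the following bounds, and (9) gives the third:
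$$|wY|_\alpha\le C\sqrt{T/\epsilon}\,\|w\|_2,\qquad|wAY|_\alpha\le C\epsilon^{-1/2}\|w\|_2,\qquad|\phi|_\alpha\le C\epsilon^{-1/2}. \tag{12}$$

Let $K$ denote convolution with the scalar kernel $\phi(t-\tau)$. It commutes with multiplication by constant matrices. By Lemma A.2, its norm with respect to $|\cdot|_\alpha$ is at most $a=1/(1-\alpha)$. Variation of constants in $\dot Y(t)=-Y(t-\tau)+PY(t-\tau)$ gives
$$Y=\phi\Pi+KPY. \tag{13}$$
Hence $(K-I)Y=KAY-\phi\Pi$, and (12) implies
$$|(K-I)wY|_\alpha\le C\epsilon^{-1/2}\|w\|_2. \tag{14}$$

*Step 3: splitting.* Let $q_k=e^{-T}T^k/k!$ and $Q_j=\sum_{k>j}q_k$. Then $M=\sum_kq_kP^k$ and $\sum_{j\ge0}Q_j=T$. All entries of $M$ are positive. Write $q_kP^k=B_k+E_k$, where
$$(B_k)_{il}=q_k(P^k)_{il}\min\{1,1/(NM_{il})\}.$$
The matrices $B_k$ and $E_k$ are nonnegative, and the entries of $\sum_kB_k$ are at most $1/N$. The matrix $\sum_kE_k$ is the entrywise positive part of $M-J$, so its row sums are at most $1/16$.

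Iterate (13) $k$ times and average with the weights $q_k$. This gives $Y=U+Z+\mathcal EY$, where
$$U=\sum_jQ_j(K^j\phi)P^j\Pi,\qquad Z=\sum_kK^kB_kY,\qquad\mathcal EF=\sum_kK^kE_kF.$$
The row sums of $E_k$ are at most $q_k$, and $a^2-1\le3\alpha$. By the Cauchy–Schwarz inequality, the norm of $\mathcal E$ is at most
$$\max_i\sum_ka^k(E_k\mathbf 1)_i\le\tfrac14\Big(\sum_ka^{2k}q_k\Big)^{1/2}=\tfrac14e^{T(a^2-1)/2}\le\tfrac12.$$
Since $Y$, $U$ and $Z$ have finite norm,
$$Y=\sum_{l\ge0}\mathcal E^lU+\sum_{l\ge0}\mathcal E^lZ. \tag{15}$$

*Step 4: the first sum.* Its terms have the form $Q_j(K^{k_1+\dots+k_l+j}\phi)\,E_{k_1}\cdots E_{k_l}P^j\Pi$. Since $\|P^j\Pi\|_\infty\le2$, the time integral of the $\ell_1$ norm of any row of this sum is at most
$$2T\sum_{l\ge0}16^{-l}\ \sup_n\|K^n\phi\|_{L^1}\le CT\epsilon^{-1/2}, \tag{16}$$
by Lemma A.2.

*Step 5: the second sum.* Fix $i$, and let $w_k$ be the $i$th row of $B_k$. For any index set $\mathcal S$, the row $\sum_{k\in\mathcal S}w_k$ has entries in $[0,1/N]$, and their sum is at most $\sum_{k\in\mathcal S}q_k$. Thus
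$$\Big\|\sum_{k\in\mathcal S}w_k\Big\|_2^2\le\frac1N\sum_{k\in\mathcal S}q_k. \tag{17}$$
Put $w=\sum_kw_k$. Let $W_j=\sum_{k>j}w_k$ for $j\ge T$, and $W_j=-\sum_{k\le j}w_k$ for $j<T$. Summation by parts expresses the $i$th row of $Z$ as
$$Z_i=K^TwY+\sum_{j\ge0}K^j(K-I)W_jY.$$

For $|u|\le1$ we have $\sum_kq_ke^{u(k-T)}\le e^{Tu^2}$. Markov's inequality with $u=\pm2/\sqrt T$, combined with (17), gives
$$\|W_j\|_2\le CN^{-1/2}e^{-|j-T|/\sqrt T}.$$
Also, $\|w\|_2\le N^{-1/2}$ and $a^j\le e^{j/(3T)}\le Ce^{|j-T|/(6\sqrt T)}$. Hence $\sum_ja^j\|W_j\|_2\le C\sqrt{T/N}$, and (12) and (14) give
$$|Z|_\alpha\le C\sqrt{T/(\epsilon N)}.$$

Every row-valued $F$ satisfies $\int_0^\infty\|F\|_1dt\le\sqrt{N/(2\alpha)}\,|F|_\alpha$. The second sum in (15) has norm at most $2|Z|_\alpha$, so each of its rows contributes at most $CT/\epsilon$ to (5). Together with (16), this proves the lemma. ∎

To cover the remaining admissible delays, let $H=R^\top AR$ and
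$$\Omega(h)=\{\lambda:\operatorname{Re}\lambda>0,\ h|\lambda|\le\pi/2-|\arg\lambda|\},\qquad h>0.$$
This set is convex. Indeed, $F(\varphi)=1/(\pi/2-|\varphi|)$ is positive and convex, so $F''+F\ge0$ as a distribution. The function $|\lambda|F(\arg\lambda)$ is therefore convex on the right half-plane.

We can now state the main result.

**Theorem III.1** (Tracking performance of (2) over SCWB digraphs with communication delay). *Let $\mathcal G$ be a SCWB digraph, $\beta>0$, $\tau\in[0,\bar\tau)$ and $\theta=2\beta d\tau$. There is an absolute constant $C$ for which the following hold.*

*(a) For every agent $i$ and $p\in\{2,\infty\}$, the gain $G_p^i$ is nondecreasing on $[0,\bar\tau)$.*

*(b) If $\theta<1$ and $\rho=(1-\theta)\beta\hat\lambda_2$, then*
$$\|\mathbf e(t)\|_2\le e^{-\rho(t-\tau)_+}\|\mathbf e(0)\|_2+\gamma_2\Big(\tau+\frac1\rho\Big),\qquad t\ge0, \tag{18}$$
*and every agent satisfies*
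$$G_2^i(0)\le G_2^i(\tau)\le\tau+\frac{G_2^i(0)}{1-\theta}. \tag{19}$$

*(c) If $\theta<1$, then*
$$G_\infty(0)\le G_\infty(\tau)\le\frac{C}{1-\theta}\,G_\infty(0). \tag{20}$$

*(d) Suppose that $\tau<\tau_*$ and $\mathcal W(S^{-1}HS)\subset\Omega(\tau_*)$ for an invertible matrix $S$. Then*
$$G_2^i(\tau)\le\frac{C\,\|S\|_2\|S^{-1}\|_2}{1-\tau/\tau_*}\,G_2^i(0). \tag{21}$$
*Such an $S$ exists for every $\tau_*\in(0,\bar\tau)$, and also for $\tau_*=\bar\tau$ if $L$ is diagonalizable. If $L$ is normal, in particular if $\mathcal G$ is undirected, one can take $S=I$ and $\tau_*=\bar\tau$.*

*Proof.* For (a), multiply (6) by $v_i$, take norms, integrate in $t$, and use (5).

For (b), we have $\|\Pi e^{-uA}\|_2\le e^{-\beta\hat\lambda_2u}$, so (8) gives $\|\Phi_\tau(t)\Pi\|_2\le e^{-\rho(t-\tau)_+}$. Inserting this in (3) proves (18). Integrating (8) with $w=v_i$ proves the upper bound in (19), and (a) gives the lower bound.

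Part (c) follows from (a) and Lemma III.4.

For (d), put $c=(1-\tau/\tau_*)/(2\pi)$ and $f(\lambda)=e^{ct\lambda}\phi_\lambda(t)$. By Lemma A.1(i), $|f|\le C$ on $\Omega(\tau_*)$. Hence (1) gives $\|f(H)\|_2\le C\|S\|_2\|S^{-1}\|_2$. Taking norms in
$$v_i\Phi_\tau(t)=v_ie^{-ctA}Rf(H)R^\top$$
and integrating proves (21).

By (4) and convexity, the convex hull of the spectrum of $H$ lies in $\Omega(\bar\tau)$, and in the interior of $\Omega(\tau_*)$ when $\tau_*<\bar\tau$. This hull equals $\mathcal W(S^{-1}HS)$ whenever $S^{-1}HS$ is normal, which covers the normal and diagonalizable cases. In general, a diagonally rescaled Schur form of $H$ has numerical range arbitrarily close to the hull. ∎

Part (c) can be read in terms of the random walk generated by $-A$. Let $t_{\rm mix}$ be the first time at which $\|e^{-tA}-J\|_\infty\le\frac12$. Monotonicity of the row norms and submultiplicativity give $t_{\rm mix}/2\le G_\infty(0)\le4t_{\rm mix}$. Thus, for $\theta<1$,
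$$t_{\rm mix}/2\le G_\infty(\tau)\le C\,t_{\rm mix}/(1-\theta).$$

Lemma III.2 and Jensen's inequality also show that $\int_0^\infty F(\Phi_\tau(t)\Pi)\,dt$ is nondecreasing on $[0,\bar\tau)$ for every convex $F\ge0$. In particular, the $\mathcal H_2$ norm is nondecreasing in the delay on every SCWB digraph, as [7] showed for undirected graphs.

### B. Discrete-time case

With step size $\delta>0$ and integer delay $m\ge0$, the iterative algorithm of [1] is
$$x(k)=z(k)+r(k),\qquad z(k+1)=z(k)-\delta Ax(k-m), \tag{22}$$
where $\mathbf 1^\top z(0)=0$ and $x(k)=0$ for $k<0$. Its error bound in [1] requires solving a matrix inequality of order $(m+1)(N-1)$. Under the degree condition below, which appears in [1] as a stability test, the argument of Lemma III.3 gives a closed form.

**Theorem III.2** (Tracking performance of (22) over SCWB digraphs with communication delay). *Suppose that $\epsilon=1-(2m+1)\delta\beta d>0$. Let $\rho=\epsilon\delta\beta\hat\lambda_2$ and $\gamma=\sup_{k\ge0}\|\Pi(r(k+1)-r(k))\|_2$. Then*
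$$\|\mathbf e(k)\|_2\le e^{-\rho(k-m)_+}\|\mathbf e(0)\|_2+\gamma\,(m+1+1/\rho),\qquad k\ge0.$$

*Proof.* Absorb $\beta d$ into $\delta$, so that $A=I-P$. Let $|\lambda|^2=2\mu$ with $\mu=\operatorname{Re}\lambda\in(0,2]$. The scalar fundamental solution satisfies $\phi_0=\dots=\phi_m=1$. Its increments $u_k=\phi_{k+1}-\phi_k$ equal $-\delta\lambda\phi_{k-m}$ for $k\ge m$. For such $k$, put
$$a=\phi_{k-m},\qquad y_l=u_{k-m-1+l}-u_k,\qquad D=\sum_{l=1}^m|y_l|^2,\qquad V_k=|\phi_k|^2+\sum_{l=1}^ml\,|u_{k-m-1+l}|^2.$$
As in (10),
$$V_{k+1}-V_k=-2\delta\mu|a|^2+(2m+1)|u_k|^2-D=-2\delta\mu\epsilon|a|^2-D.$$

We claim that $2\delta\mu\epsilon(V_k-|a|^2)\le D$. This is trivial for $m=0$. For $m\ge1$, let $h=m\delta$, $w=3h+\delta$ and $b=2-w>0$. By convexity,
$$\sum_{l=1}^m\frac1{\frac85m+\frac12-l}\le\int_{1/2}^{m+1/2}\frac{dx}{\frac85m+\frac12-x}=\log\frac83<1.$$
Expanding $V_k=|(1-\lambda h)a+\sum y_l|^2+\sum l|y_l-\delta\lambda a|^2$ therefore gives
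$$V_k-|a|^2\le-\mu hb|a|^2+2|a|\sqrt{\Gamma D}+(\tfrac85m+\tfrac12)D,$$
where
$$\Gamma=\sum_{l=1}^m|1-\lambda\delta(m+l)|^2=m\Big(1-\mu w+\frac{\mu w^2}2+\frac{\mu(h^2-\delta^2)}6\Big).$$
Maximizing over $|a|$, we obtain
$$V_k-|a|^2\le\frac{1+\mu\big(\frac h5-\frac{wh}{10}+\frac{h^2-\delta^2}6\big)}{\mu\delta b}\,D\le\frac{1+2h/5}{\mu\delta b}\,D.$$
The claim follows because $2\epsilon(1+2h/5)\le2-4h-2\delta+4h/5\le b$.

Hence $V_{k+1}\le e^{-2\delta\mu\epsilon}V_k$, and $V_m=1$ gives $|\phi_k|\le e^{-\epsilon\delta\mu(k-m)_+}$. By the maximum principle and (1), the fundamental matrix satisfies $\|\Phi(k)\Pi\|_2\le e^{-\rho(k-m)_+}$. The theorem follows from
$$\mathbf e(k)=\Phi(k)\mathbf e(0)+\sum_{j=0}^{k-1}\Phi(k-1-j)\Pi\,(r(j+1)-r(j))$$
and $(1-e^{-\rho})^{-1}\le1+1/\rho$. ∎

## IV. Examples and tightness of the bounds

Time is normalized throughout this section. We use the following lower bound.

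**Lemma IV.1** (Lower bound from a test vector). *For $\tau<\bar\tau$, $p\in\{2,\infty\}$, $\omega\in\mathbb R$ and $f\in\mathbb C^N$,*
$$|v_if|\le G_p^i(\tau)\,\|(\zeta I-P)f\|_p,\qquad\text{where }\zeta=1+\mathrm i\omega e^{\mathrm i\omega\tau}.$$

*Proof.* The Laplace transform $\hat Y$ of $\Phi_\tau\Pi$ satisfies $e^{-\mathrm i\omega\tau}\hat Y(\mathrm i\omega)(\zeta I-P)=\Pi$. Apply the $i$th row to $f$, and use Hölder's inequality and (5). ∎

**Theorem IV.1** (Tightness of Theorem III.1).

*(a) On directed cycles with fixed $\theta<1$, as $N\to\infty$,*
$$\frac{G_2^i(\tau)}{G_2^i(0)}\to\frac1{1-\theta},\qquad\liminf\frac{G_\infty(\tau)}{G_\infty(0)}\ge\frac1{C(1-\theta)}.$$
*For $\theta=1$, the delay is admissible and both ratios tend to infinity.*

*(b) For each $\theta\in(1,\pi)$, there are $c>0$ and arbitrarily large SCWB digraphs with $\tau\le(1-c)\bar\tau$ such that $G_p(0)=O(\log N)$ and $G_p(\tau)\ge N^c$ for $p=2,\infty$.*

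*(c) For each $\theta\in(1,\pi/2)$, the delay is admissible on undirected hypercubes. They satisfy $G_\infty(0)=O(\log^2N)$, while $G_\infty(\tau)\ge N^c$ for some $c=c(\theta)>0$ and all large $N$.*

*(d) On every SCWB digraph, $G_p(\tau)\ge N^{-1/p}/(4(\bar\tau-\tau))$ for $\tau<\bar\tau$ and $p=2,\infty$.*

*Proof.* (a) The nonzero eigenvalues of $A$ are $\ell_k=1-e^{2\pi\mathrm ik/N}$, with $-N/2<k\le N/2$ and $k\ne0$. By (4),
$$\bar\tau=\frac{\pi/N}{2\sin(\pi/N)}>\frac12.$$
Fourier diagonalization and (5) give
$$N^{-3/2}G_2^i(\tau)=\int_0^\infty\Big(\sum_k|\phi_{\ell_k}(N^2u)|^2\Big)^{1/2}du.$$
For fixed $k$ and $u>0$, Lemma A.1(ii) shows that $|\phi_{\ell_k}(N^2u)|\to e^{-2\pi^2k^2(1-\theta)u}$; for $\tau=0$ this is immediate. Let
$$I_0=\int_0^\infty\Big(\sum_{k\ne0}e^{-4\pi^2k^2u}\Big)^{1/2}du<\infty.$$
Since $\operatorname{Re}\ell_k\ge8k^2/N^2$, dominated convergence gives $N^{-3/2}G_2^i(0)\to I_0$. Fatou's lemma gives $\liminf N^{-3/2}G_2^i(\tau)\ge I_0/(1-\theta)$, and (19) gives the matching upper bound.

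The Fourier eigenvectors have entries of modulus one, so
$$G_\infty(\tau)\ge\int_0^\infty|\phi_{\ell_1}(t)|\,dt\ge\frac{(1-o(1))N^2}{2\pi^2(1-\theta)}.$$
On the other hand, $G_\infty(0)\le\sqrt N\,G_2(0)\le CN^2$. This proves the second assertion. The case $\theta=1$ follows from Theorem III.1(a) by comparison with every smaller delay.

For (b) and (c), observe that $|\zeta|^2=1-(\theta-1)\omega^2+O(\omega^4)$. Since $\theta>1$, we can fix $\omega$ with $|\zeta|<1$.

(b) Fix an integer $b\ge2$. Take path nodes $1,\dots,n$ and a set $\mathcal K$ of $M=nb^n$ further nodes. For $j<n$ and $w,w'\in\mathcal K$, set
$$P_{j,j+1}=1,\qquad P_{nw}=P_{w1}=1/M,\qquad P_{ww'}=(1-1/M)/M,$$
with all other entries zero. Then $L=I-P$ is the Laplacian of a SCWB digraph with $d=1$.

An eigenvector of $P$ with eigenvalue $\xi\neq0$ is constant on $\mathcal K$. Following it along the path gives $M\xi^n(\xi-1)=1-\xi^n$. If $\xi\ne1$, then $M|\xi|^n\le n$, so $|\xi|\le1/b$. Consequently,
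$$\bar\tau\ge\frac{\pi/2-\arcsin(1/b)}{1+1/b}.$$
Choose $b$ so that this quantity exceeds $\tau=\theta/2$.

From any node, the chain $P$ comes within $\ell_1$ distance $2/M$ of the uniform law on $\mathcal K$ in at most $n$ steps. That law is at distance $2n/N$ from the uniform law on all nodes. Hence $\|P^n-J\|_\infty\le\frac12$ for large $n$. Integrating the Poisson expansion of $e^{-tA}$ gives
$$G_2(0)\le G_\infty(0)\le\sum_{k\ge0}\|P^k-J\|_\infty\le4n.$$

Now let $f_j=\zeta^{j-1}$ on the path and $f=0$ on $\mathcal K$. Then $|v_1f|\ge1-n/N\ge\frac12$ and $\|(\zeta I-P)f\|_2\le|\zeta|^n+M^{-1/2}$. By Lemma IV.1, $G_2(\tau)$ grows exponentially in $n$, and so does $G_\infty(\tau)\ge G_2(\tau)$. Since $\log N$ is of order $n$, the assertion follows.

(c) On $\{0,1\}^n$, the nonzero eigenvalues of $A$ are $2j/n$ for $1\le j\le n$. Thus $\bar\tau=\pi/4$ and
$$G_\infty(0)\le\int_0^\infty\min\{2,\sqrt Ne^{-2t/n}\}\,dt=O(n^2).$$
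Choose $b\in(|\zeta|,1)$ and $\eta\in(0,\frac12)$ with $|\zeta|b+\eta\le(1-\eta)b^2$, and let $m=\lfloor\eta n\rfloor$. Define $f_0=1$, $f_1=\zeta$ and
$$(1-k/n)f_{k+1}+(k/n)f_{k-1}=\zeta f_k,\qquad1\le k\le m.$$
By induction, $|f_k|\le b^k$.

Assign the value $f_k$ to the nodes of Hamming weight $k\le m$, and zero to all other nodes. The vector $(\zeta I-P)f$ is supported on the weights $m$ and $m+1$, and its entries have modulus at most $b^m$. The mean of $f$ tends to zero because $\eta<\frac12$. Lemma IV.1 at the origin gives $G_\infty(\tau)\ge(1-o(1))b^{-m}$.

(d) Let $\lambda=\beta\lambda_j$ attain the minimum in (4), with $\arg\lambda\ge0$, and let $Af=\lambda f$ with $f\neq0$. Then $\Pi f=f$. For $\omega=-|\lambda|$ we have $\mathrm i\omega e^{\mathrm i\omega\bar\tau}=-\lambda$, so
$$\|(\zeta I-P)f\|_p\le|\lambda|^2(\bar\tau-\tau)\|f\|_p\le4(\bar\tau-\tau)\|f\|_p.$$
Apply Lemma IV.1 at an entry of $f$ of largest modulus. ∎

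Part (b) shows that the condition number in (21) cannot be dropped. Part (c) shows that (21) has no size-independent counterpart for $p=\infty$, even on undirected graphs.

Part (d) shows that the gain always diverges at $\bar\tau$, and by (21) the divergence of $G_2$ has exact order $1/(\bar\tau-\tau)$ for a fixed diagonalizable $L$. In particular, the delay-independent bound in the arXiv version of [6, Theorem IV.1], whose case of split factor one is (2), cannot hold for all references of bounded rate. It does hold when $\dot r$ is constant.

Directed cycles also quantify the improvement over Theorem II.1. For fixed $\theta<1$, every valid envelope has $\kappa_\tau\ge1$ and $\rho_\tau=O(N^{-2})$. That theorem therefore yields at best $G_2=O(N^2)$ and, through $\gamma_2\le\sqrt N\gamma_\infty$, $G_\infty=O(N^{5/2})$. Theorem III.1 gives the true orders, $N^{3/2}$ and $N^2$.

For the six-node cycle simulated in [1], with $\beta=1$ and $\tau=0.4$, inequality (18) gives the rate $0.1$ and the ultimate bound $10.4\gamma_2$. The rate computed numerically in [1] is $0.11$.

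## V. Conclusions

We compared the worst-case tracking error of delayed dynamic average consensus with that of the same network without delay. In continuous time, the error is nondecreasing over all admissible delays. For $2\beta d\tau<1$, its worst-case growth factor has order $1/(1-2\beta d\tau)$ regardless of the topology, under both Euclidean and individual rate bounds. Just beyond this threshold, stable networks can lose a power of their size. For normal Laplacians, the Euclidean comparison remains size-independent up to the stability boundary.

We did not optimize the absolute constants. Monotonicity and the analogue of (20) in discrete time, as well as link-dependent delays, are not treated here.

## Appendix: estimates for the scalar delay equation

**Lemma A.1** (Uniform decay of the scalar fundamental solution).

*(i) If $0\le\tau<\tau_*$, $\eta=1-\tau/\tau_*$ and $\lambda\in\Omega(\tau_*)$, then $|\phi_\lambda(t)|\le Ce^{-\eta t\operatorname{Re}\lambda/(2\pi)}$ for $t\ge0$.*

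*(ii) For fixed $\tau>0$, uniformly in $t\ge0$ and in small $\lambda$,*
$$\phi_\lambda(t)=\frac{e^{st}}{1+\tau s}+O(e^{-t/(2\tau)}),\qquad\text{where }s=-\lambda-\tau\lambda^2+O(|\lambda|^3).$$

*Proof.* Part (i) is trivial for $\tau=0$. Otherwise, rescale time so that $\tau=1$, and let $\Delta(s)=s+\lambda e^{-s}$. At a root of $\Delta$, we have $\Delta'(s)=1+s$.

For $|\lambda_0|\le\pi/2$, choose $b\in(\frac12,\frac34)$ such that no root lies on the line $\operatorname{Re}s=-b$. For $\lambda$ near $\lambda_0$, this line stays free of roots, and the number of roots to its right is finite and constant by Rouché's theorem. On the line, $1/\Delta(s)-1/(s+1)=O(|s|^{-2})$ uniformly. Shifting the Laplace inversion contour gives
$$\phi_\lambda(t)=\sum_{\Delta(s)=0,\ \operatorname{Re}s>-b}\frac{e^{st}}{1+s}+O(e^{-t/2}), \tag{A.1}$$
and $|1+s|\ge\frac14$ in each term. By compactness, the number of terms and the implied constant are bounded uniformly over $|\lambda|\le\pi/2$. Near $\lambda_0=0$ there is exactly one term, and the implicit function theorem gives (ii).

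For (i), put $\alpha=\pi/2-|\arg\lambda|$ and $h=\alpha-|\lambda|\ge\eta\alpha$. Note that $\eta\operatorname{Re}\lambda/(2\pi)\le\eta/4$. By (A.1), it suffices to show that every root $s=-x+\mathrm i\omega$ with $x\le1$ satisfies $x\ge\eta\operatorname{Re}\lambda/(2\pi)$. The root equation gives
$$|\omega|\le|\lambda|e^x,\qquad x=|\lambda|e^x\cos(\arg\lambda-\omega).$$

If $|\lambda|(e^x-1)\ge h/2$, then $x>0$ and $x\ge(e^x-1)/2\ge h/(4|\lambda|)\ge\eta/4$.

Otherwise, $|\arg\lambda-\omega|\le\pi/2-h/2$. Then $x>0$ and
$$x\ge|\lambda|\sin(h/2)\ge\eta|\lambda|\alpha/\pi\ge\eta\operatorname{Re}\lambda/\pi.\qquad∎$$

**Lemma A.2** (Convolution powers of the single-agent kernel). *Let $\epsilon=1-2\tau\in(0,1]$ and $\phi=\phi_1$, and let $K$ be convolution with $\phi(t-\tau)$. For $0\le\alpha<\epsilon$, the norm of $K$ on $L^2([0,\infty),e^{2\alpha t}dt)$ is at most $1/(1-\alpha)$. Moreover, $\|K^n\phi\|_{L^1}\le\frac32\epsilon^{-1/2}$ for all $n\ge0$.*

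*Proof.* By (9), the kernel is $O(e^{-\epsilon t})$. Its Laplace transform is $g(s)=1/(1+se^{s\tau})$. For $s=-\alpha+\mathrm i\omega$, we have $\operatorname{Re}(se^{\mathrm i\omega\tau})\ge-\alpha-\tau\omega^2$. Hence
$$|g(s)|^{-2}\ge(1-\alpha e^{-\alpha\tau})^2+e^{-2\alpha\tau}(1-2\tau e^{\alpha\tau})\,\omega^2. \tag{A.2}$$
Since $2\tau e^{\alpha\tau}\le(1-\epsilon)e^{\epsilon}\le1$, the first assertion follows from Plancherel's theorem.

On the imaginary axis, (A.2) gives $|g|^2\le(1+\epsilon\omega^2)^{-1}$. Also,
$$g'/g+1=g\,[\,1-e^{s\tau}+(1-\tau)se^{s\tau}\,],$$
so $|g'/g+1|\le|\omega||g|$ there.

For $n\ge1$, let $f_n$ have transform $g^n$. It is a translate of $K^{n-1}\phi$, and $(t-n)f_n$ has transform $-ng^n(g'/g+1)$. Bernoulli's inequality and integration by parts give, respectively,
$$I_n:=\int_{\mathbb R}\frac{d\omega}{(1+\epsilon\omega^2)^n}\le\frac\pi{\sqrt{n\epsilon}},\qquad\int_{\mathbb R}\frac{\omega^2\,d\omega}{(1+\epsilon\omega^2)^{n+1}}=\frac{I_n}{2n\epsilon}.$$
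With $b=\sqrt{n/(2\epsilon)}$, Plancherel's theorem yields
$$\|f_n\|_{L^2}^2\le\frac1{2\sqrt{n\epsilon}},\qquad\|(t-n)f_n\|_{L^2}^2\le\frac{b^2}{2\sqrt{n\epsilon}}.$$
The Cauchy–Schwarz inequality with the weight $b^2+(t-n)^2$ now gives
$$\|f_n\|_{L^1}^2\le\frac\pi b\cdot\frac{b^2}{\sqrt{n\epsilon}}=\frac\pi{\sqrt2\,\epsilon}\le\frac9{4\epsilon}.\qquad∎$$
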